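# Exploring the optimal sets of all architectures via convex duality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the global minimizers of weight decay while leaving everything after the first linear layer arbitrary. They are governed by a convex dual object that depends only on the data: a random label-preserving map with bounded second moment. One dataset is at most as expensive as another in every architecture if and only if such a map exists. We use this duality to answer a question of Kim, Mishkin and Pilanci, who asked which architecture makes the minimum-norm interpolator unique in high dimensions. Apart from monotone single-index models, none does, and five points in the plane suffice to show it. We then find a sharp phase transition for Gaussian inputs with balanced binary labels. Above dimension $2n\log n$, every architecture with a penalized first layer and a free bias has exactly rank-one first-layer weights, along the linear max-margin direction. Below this dimension the statement fails. Finally, we show that a small change of regularizer restores uniqueness for two-layer ReLU networks, and that any sign-invariant change of this kind forces exponential width.

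## 1 Introduction

Which function does weight decay select? Exact answers are usually obtained one architecture at a time. For two-layer ReLU networks, convex duality turns the optimal set into a polytope (Pilanci & Ergen, 2020; Mishkin & Pilanci, 2023). Kim, Mishkin & Pilanci (2025) read its directions from the dual optimum and used it to study connectivity and uniqueness.

Uniqueness turned out to depend on the architecture. With one input, penalized biases and a free skip connection give a unique minimum-norm interpolator (Boursier & Flammarion, 2023). Kim et al. showed that this design fails with two inputs, and asked which architecture would succeed in high dimensions.

This question cannot be settled by convexifying architectures one by one. We instead dualize over all of them at once, keeping only the assumption that the input is read through a trained linear layer with weight decay. Our results are as follows.

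- **A dual for all architectures.** Random label-preserving maps characterize exactly which inequalities between optimal values, and which bounds on the first-layer rank, hold in every architecture.

- **No architecture ensures uniqueness.** On a fixed set of $2d+1$ points in $\mathbb R^d$, any architecture that has an optimal function has at least $2^{d-1}$ of them. Uniqueness on all datasets forces a monotone single-index model.

- **A sharp threshold for a common optimal direction.** For Gaussian inputs with two equal classes and $d\ge(2+\varepsilon)n\log n$, the optimal set of every architecture with a penalized first layer and a free bias is a copy of its optimal set on two points of the real line. The constant $2$ is sharp, even for ordinary ReLU networks.

- **Generalizations.** We treat arbitrary losses and several classes. We also give a regularizer, arbitrarily close to weight decay, that ensures uniqueness with finitely many neurons, and we show that its exponential width is unavoidable.

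After related work (Section 1.1) and notation (Section 1.2), Section 2 states the duality. Section 3 applies it to minimum-norm interpolators, Section 4 contains the generalizations, and Section 5 concludes. All proofs are in the appendix.

### 1.1 Related Work

**Optimal sets and uniqueness.** Convex reformulations extend to some deeper models, such as parallel three-layer networks (Ergen & Pilanci, 2021). Drabik et al. (2026) describe univariate minimum-norm classifiers. Del Grande et al. (2026) give sufficient conditions for uniqueness in shallow ReLU networks, and El Harzli et al. (2026) study the stability of deep ReLU interpolators. These results, like the counterexamples of Kim et al., concern particular ReLU models.

**High-dimensional data.** Frei et al. (2023) show that bias-free two-layer leaky ReLU networks with a frozen output layer have rank at most two on nearly orthogonal data. For Gaussian inputs they need $d=\tilde\Omega(n^2)$. Vardi et al. (2022) prove non-robustness of two-layer ReLU networks in a similar regime. Both cover all KKT points, whereas we cover global minimizers of arbitrary architectures.

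For linear models, the support vector machine coincides with least squares in high dimensions (Hsu et al., 2021). Ardeshir et al. (2021) located this transition at $2n\log n$, without an intercept. The constant in our threshold has the same origin. What is new is that it controls nonlinear architectures.

**Neural collapse.** The collapse of each class to a point (Papyan et al., 2020) has been proved for late layers of particular deep models (Jacot et al., 2024; Súkeník et al., 2025). Our results give collapse in the first layer.

**Comparison by random maps.** Theorem 1 is modeled on the comparison of experiments of Blackwell (1953) and on the fractional homomorphisms of Carbonnel et al. (2022). Copying one sample's representation to its whole class is a known device for unconstrained features (Súkeník et al., 2024). Here the copying is done by an affine map of the input, and its effect on weight decay becomes a matrix inequality.

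### 1.2 Problem Setting and Notations

An *architecture* is a set of indices $\theta$. Each carries a width $m_\theta$, a *head* $g_\theta:\mathbb R^{m_\theta}\to\mathbb R$, a cost $R(\theta)\in[0,\infty)$, and a diagonal $0/1$ matrix $\Lambda_\theta$. A network on $\mathbb R^d$ is a pair $(W,\theta)$ with $W\in\mathbb R^{m_\theta\times d}$ arbitrary. Its function and regularization are
$$
f(x)=g_\theta(Wx),\qquad \mathcal R(W,\theta)=\|\Lambda_\theta W\|_F^2+R(\theta).
$$
The index $\theta$ holds all biases and later layers, and nothing is assumed about $g_\theta$ or $R$. Depth, activations, gating, residual branches and layer normalization are unrestricted, and widths may be fixed or optimized. A trained skip connection from the input contributes rows to $W$. A zero in $\Lambda_\theta$ marks a free row.

An architecture is *fully penalized* if every $\Lambda_\theta=I$. It *has a bias* if $\theta=(b,\theta')$, where $\theta'$ determines $m_\theta$ and $\Lambda_\theta$, $b$ ranges over $\mathbb R^{m_\theta}$, and $g_\theta(z)=g_{\theta'}(z+b)$. The bias is *free* if $R$ does not depend on $b$.

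A *dataset* is a set $D=\{(x_i,y_i)\}_{i=1}^n$ with distinct inputs, and $X$ is the matrix with rows $x_i^T$. We study
$$
p^*(D)=\inf\{\mathcal R(W,\theta)\ :\ g_\theta(Wx_i)=y_i\text{ for all }i\in[n]\}.
$$
The set of minimizers is $\Theta^*(D)$, and $\mathcal F^*(D)$ is the set of functions they compute. Both may be empty. We write $\Pi_U$ for the orthogonal projection onto a subspace $U$.

## 2 A Convex Dual for All Architectures

Let $D$ and $D'$ be datasets in $\mathbb R^d$ and $\mathbb R^{d'}$. A map $T(x)=Ax+a$ is *label-preserving* if $(T(x),y)\in D'$ whenever $(x,y)\in D$. If $f$ interpolates $D'$, then $f\circ T$ interpolates $D$. The network for $f\circ T$ is the *pullback*, which replaces $W$ by $WA$ and $b$ by $b+Wa$. Linear pullbacks ($a=0$) exist in every architecture. We use affine ones when the bias is free.

**Definition 1.** A *certificate from $D$ to $D'$* is a random label-preserving map $T$, taking finitely many values with positive probabilities, such that
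$$
\Delta:=I-\mathbb E[AA^T]\succeq0 .
$$

Only finitely many label-preserving maps differ on the data. Finding a certificate is therefore a semidefinite feasibility problem in their probabilities.

**Theorem 1 (Duality).**

(i) *The inequality $p^*(D)\le p^*(D')$ holds in every architecture if and only if there is a linear certificate from $D$ to $D'$. It holds in every architecture with a free bias if and only if there is an affine certificate.*

(ii) *Fix a certificate, and an architecture of the corresponding class with $p^*(D)=p^*(D')$. If $(W,\theta)\in\Theta^*(D')$, then its pullback by every value of $T$ lies in $\Theta^*(D)$, and $\Lambda_\theta W\Delta=0$.*

Part (ii) is complementary slackness. When $D=D'$, every value of a certificate maps the optimal set into itself, even if that value is singular. This accounts for all rank bounds that hold across architectures.

**Corollary 1.** *Fix $D$ and $k\le d$. Every architecture with a minimizer on $D$ has one with $\operatorname{rank}W\le k$ if and only if some linear certificate from $D$ to itself has a value with $\operatorname{rank}A\le k$. The same holds for free biases and affine certificates.*

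## 3 Minimum-Norm Interpolators

### 3.1 No architecture ensures uniqueness

Fix labels $y_0\ne y_1$. The *cross* $C_d\subset\mathbb R^d\times\mathbb R$ gives label $y_0$ to the origin and $y_1$ to the $2d$ points $\pm e_i$. For $\alpha>0$, the *rectangle* $Q_\alpha$ gives label $y_0$ to the origin and $y_1$ to the four points $(\pm\alpha,\pm1)$.

**Theorem 2 (Non-uniqueness in every architecture).** *Let $d\ge2$.*

(i) *In every architecture, $\mathcal F^*(C_d)$ is either empty or contains $2^{d-1}$ distinct functions. Any two of these predict $y_0$ and $y_1$, respectively, at some midpoint of two training inputs.*

(ii) *In every fully penalized architecture, each $f\in\mathcal F^*(Q_\alpha)$ satisfies $f(0,1)=y_0$ if $\alpha>1$, and $f(0,1)=y_1$ if $\alpha<1$.*

(iii) *Suppose an architecture has a bias and continuous heads, and has exactly one optimal function on every dataset in $\mathbb R^d$ that it can interpolate. Then every function it computes on $\mathbb R^d$ has the form $\varphi(a\cdot x)$ with $\varphi$ monotone.*

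Part (iii) answers the question of Kim et al. Its exception is necessary, since linear regression has a unique minimum-norm solution. The condition $d\ge2$ is necessary by Boursier & Flammarion (2023). By part (ii), no tie-breaking rule makes the optimal function continuous in the data.

The idea is that each column of $W$ solves the same univariate problem on the cross. Any column can therefore be copied over the others, with arbitrary signs, at no extra cost on average.

**Example 1 (The checkerboard).** Label the points of $\mathbb Z^2$ with $|x_1|+|x_2|\le N$ by $(-1)^{x_1+x_2}$. The certificates used for part (i) also preserve this dataset. Hence, in any architecture, if $f$ is optimal then so are the stripe patterns $f(x_1+x_2,0)$ and $f(x_1-x_2,0)$. They predict opposite labels at the center of every grid cell.

### 3.2 The optimal direction

Now let the labels be $\pm1$, with both occurring. Suppose some affine function interpolates $D$, as happens when the inputs are linearly independent. Let $\phi(x)=w\cdot x+w_0$ be the one with least $\|w\|$, and set
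$$
u=w/\|w\|,\qquad \rho=2/\|w\|,\qquad t(x)=\tfrac\rho2\,\phi(x).
$$
The two classes lie on parallel hyperplanes with normal $u$, at distance $\rho$. The map $t$ sends $D$ onto the univariate dataset $D_\rho=\{(\rho/2,1),(-\rho/2,-1)\}$.

A *short pairing* is a random pair $(x^+,x^-)$, consisting of a positive and a negative training input, such that
$$
\mathbb E\big[(x^+-x^-)(x^+-x^-)^T\big]\preceq\rho^2I. \tag{1}
$$
It is *strict* if the inequality of quadratic forms is strict on $u^\perp\setminus\{0\}$.

**Theorem 3 (The optimal direction).** *The following are equivalent.*

(a) *Every architecture with a free bias and a minimizer on $D$ has a minimizer of the form $W=zu^T$.*

(b) *$D$ has a short pairing.*

*If $D$ has a strict short pairing, then in every fully penalized architecture with a free bias, pullback by $t$ is a bijection from $\Theta^*(D_\rho)$ onto $\Theta^*(D)$. In particular, every minimizer has $W=zu^T$, and*
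$$
\mathcal F^*(D)=\{h\circ t\ :\ h\in\mathcal F^*(D_\rho)\}.
$$

In the strict case the architecture chooses only the univariate profile $h$. Each class collapses to one point in the first layer. The bijection is affine in $(W,b)$ and leaves the other parameters unchanged. Hence the connectivity of the optimal set, at every width, is decided by a problem with two samples.

**Example 2.** For orthonormal inputs with $N$ points per class, $\rho^2=2/N$. Drawing $x^+$ and $x^-$ uniformly and independently gives a second moment of at most $1/N$ on $u^\perp$. This is a strict short pairing.

### 3.3 The phase transition

**Theorem 4 (Sharp threshold).** *Let $x_1,\dots,x_n\sim\mathcal N(0,I_d)$ be independent, with deterministic labels $\pm1$. Let $\kappa\ge1$ be the ratio of the larger class size to the smaller, assume it stays bounded, and put*
$$
d^*=2\kappa\,n\log n .
$$
*Fix $\varepsilon\in(0,1)$. The following hold with probability tending to one as $n\to\infty$.*

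(i) *If $d\ge(1+\varepsilon)d^*$, then $D$ has a strict short pairing and $u$ is the linear max-margin direction. Thus, simultaneously for all fully penalized architectures with a free bias, every minimum-norm interpolator has $W=zu^T$.*

(ii) *If $n\le d\le(1-\varepsilon)d^*$, then $D$ has no short pairing. For fully connected ReLU networks of any depth $L\ge2$ and any widths, with weight decay on all weights and free biases, no minimizer has $W=zu^T$. There is also a fixed, fully penalized architecture with a free bias and a continuous head whose minimizer has rank two.*

Part (i) applies even to an architecture designed after seeing the data. It also shows that no such architecture has robust minimum-norm interpolators in this regime. Moving a training input by $-y_i\rho u$ reverses its predicted label, and $\rho=O(\sqrt{d/n})$, although distinct training inputs are about $\sqrt{2d}$ apart.

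The proof builds the pairing from the dual optimum $\nu$ of *linear* interpolation. The numbers $y_i\nu_i$ must be nonnegative to serve as probabilities, and small enough to give (1). Both requirements lead to the same dimension $d^*$.

Theorem 3 and Theorem 4(i) hold with the same proofs under the margin constraints $y_if(x_i)\ge1$.

## 4 Generalizations

### 4.1 General losses and several classes

We now allow vector-valued heads. For an arbitrary real-valued loss $\ell$ and any $\beta>0$, consider
$$
\min_{W,\theta}\ \sum_{i=1}^n\ell\big(g_\theta(Wx_i),y_i\big)+\beta\,\mathcal R(W,\theta). \tag{2}
$$

**Theorem 5.**

(i) *In any architecture, if some optimal function of (2) on $C_d$ is not constant on the training inputs, then there are at least $2^{d-1}$ optimal functions.*

(ii) *Suppose the data form $K\ge2$ classes of equal size, and $\|\sigma^{-2}XX^T-I\|_{\rm op}\le\eta\le1/(5K)$ for some $\sigma>0$. There is a subspace $U$ of dimension $K-1$, depending only on the data, such that every minimizer of (2), in every fully penalized architecture with a free bias, satisfies*
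$$
\|W(I-\Pi_U)\|_F\le4K\eta\,\|W\|_F .
$$

For Gaussian inputs with $d\ge225K^2n$, one can take $\eta=3\sqrt{n/d}$ with probability tending to one. The bound requires no continuity of the head or the loss.

### 4.2 Other regularizers

The usual alternatives to weight decay do not avoid Theorem 2(i). Its proof applies to any penalty $\sum_ir(We_i,\theta)$ with $r$ even in its first argument, and to any penalty concave in $WW^T$. These include entrywise $\ell_p^p$ penalties, the group lasso, the nuclear norm and the two-layer path norm.

Uniqueness can be restored by a penalty that couples neurons through the activation. Consider two-layer ReLU networks of unrestricted finite width,
$$
f(x)=F(x,1),\qquad F(z)=\sum_j\alpha_j(w_j\cdot z)_+,\qquad \mathcal R_0=\tfrac12\sum_j(\|w_j\|^2+\alpha_j^2).
$$
In the spirit of the elastic net (Zou & Hastie, 2005), define
$$
\mathcal R_\varepsilon=\Big(\mathcal R_0^2+\varepsilon\,\mathbb E_{z\sim\mathcal N(0,I_{d+1})}F(z)^2\Big)^{1/2}.
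$$
Then $\mathcal R_0\le\mathcal R_\varepsilon\le\sqrt{1+\varepsilon/2}\,\mathcal R_0$. Let $P\le2^n$ be the number of activation patterns of one neuron on the data.

**Theorem 6 (Uniqueness and its cost in width).**

(i) *For $0<\varepsilon\le1$, every dataset in every dimension has exactly one $\mathcal R_\varepsilon$-optimal interpolating function. It depends continuously on the data, and the optimum is attained with at most $2P$ neurons.*

(ii) *Let $\tilde{\mathcal R}$ be any regularizer on these networks that is invariant under sign changes of input coordinates and satisfies $\mathcal R_0\le\tilde{\mathcal R}\le\gamma\mathcal R_0$. If $C_d$, with $y_0=0$ and $y_1=1$, has exactly one $\tilde{\mathcal R}$-optimal function, then every two-layer ReLU network computing it has at least $2^{d/\gamma^2-1}$ neurons.*

The worst-case width for $\mathcal R_\varepsilon$ is therefore $2^{\Theta(n)}$. Plain weight decay always has a minimizer with at most $n$ neurons (Kim et al., 2025).

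## 5 Conclusion

Random label-preserving maps describe the optimal values and first-layer ranks that weight decay enforces in all architectures. They show that no choice of architecture beyond monotone single-index models guarantees a unique interpolator once $d\ge2$. They also show that, above a sharp dimension threshold, all fully penalized architectures with a free bias select the same first-layer direction.

Several questions remain. Our results concern global minimizers, and we do not know which of them extend to the points reached by gradient descent. The cross is a special dataset, so Theorem 2 does not address the separate conjecture of Kim et al. on almost sure uniqueness. It would also be interesting to know whether depth can avoid the exponential width in Theorem 6(ii).

# Appendix

## A Proofs in Section 2

**Proof of Theorem 1.** Suppose a certificate exists and $(W,\theta)$ interpolates $D'$. Every pullback interpolates $D$, and their mean cost is
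$$
\mathbb E\|\Lambda_\theta WA\|_F^2+R(\theta)=\mathcal R(W,\theta)-\|\Lambda_\theta W\Delta^{1/2}\|_F^2. \tag{3}
$$
Thus $p^*(D)\le p^*(D')$. In the situation of (ii), every pullback costs at least $p^*(D)=\mathcal R(W,\theta)$. By (3), every pullback costs exactly this much and $\Lambda_\theta W\Delta^{1/2}=0$. This proves (ii).

For the converse in (i), let $V$ be the span of the inputs of $D$ in the linear case, and the span of their differences in the affine case. Let $\mathcal H$ be the set of label-preserving maps with $A=A\Pi_V$. Such a map is determined by its values on the data, so $\mathcal H$ is finite. Every label-preserving map agrees on the data with a member of $\mathcal H$ whose linear part is $A\Pi_V$, and $A\Pi_VA^T\preceq AA^T$.

For a $d'\times d'$ matrix $S\succ0$, define a fully penalized *test architecture* with $R=0$ and the single head
$$
g_S(z)=\begin{cases}y'&\text{if }z=S^{1/2}x'\text{ for some }(x',y')\in D',\\ y_\ast&\text{otherwise.}\end{cases}
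$$
Here $y_\ast$ is not a label of either dataset; for labels $\pm1$ take $y_\ast=0$. In the affine case, add a free bias. The choice $W=S^{1/2}$ gives $p^*(D')\le\operatorname{tr}S$. A network interpolates $D$ exactly when $x\mapsto S^{-1/2}(Wx+b)$ is label-preserving, with $b=0$ in the linear case. Therefore
$$
p^*(D)=\min_{T\in\mathcal H}\operatorname{tr}(SAA^T). \tag{4}
$$
If $\mathcal H\neq\emptyset$, the minimizers form a finite nonempty set.

Suppose there is no certificate. If $\mathcal H=\emptyset$, then $p^*(D)=\infty>p^*(D')$ for $S=I$. Otherwise the compact convex hull of $\{AA^T:T\in\mathcal H\}$ is disjoint from the closed convex set $\{M:M\preceq I\}$. Strict separation gives a symmetric $S$ with
$$
\min_{T\in\mathcal H}\operatorname{tr}(SAA^T)>\sup_{M\preceq I}\operatorname{tr}(SM).
$$
The supremum is finite, so $S\succeq0$ and the supremum equals $\operatorname{tr}S$. Adding a small multiple of $I$ makes $S\succ0$ and preserves the strict inequality. Then (4) gives $p^*(D)>p^*(D')$. ∎

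**Remark A.1.** For labels $\pm1$ the test head can be made continuous. Given disjoint nonempty closed sets $Z_+$ and $Z_-$ with distance functions $\delta_\pm$, the head $(\delta_--\delta_+)/(\delta_-+\delta_+)$ equals $\pm1$ exactly on $Z_\pm$.

**Proof of Corollary 1.** Sufficiency follows from Theorem 1(ii).

For necessity, use the test architectures with $D'=D$. Let $\mathcal U_S$ be the set of $k$-dimensional subspaces that contain the row space of some minimizer for $g_S$. There are finitely many minimizers, so $\mathcal U_S$ is closed in the Grassmannian.

Given $S_1,\dots,S_r$, consider the head that sends $(z_1,\dots,z_r)$ to $y$ if $g_{S_j}(z_j)=y$ for all $j$, and to $y_\ast$ otherwise. Its minimizers are exactly the stacks of minimizers of the $r$ test architectures. One of them has rank at most $k$, so $\bigcap_j\mathcal U_{S_j}\ne\emptyset$. By compactness, some $U$ lies in every $\mathcal U_S$.

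Let $D_U=\{(\Pi_Ux_i,y_i)\}$. Coinciding inputs have equal labels, because an interpolator factors through $\Pi_U$. Every test architecture satisfies $p^*(D_U)\le p^*(D)$, so the preceding proof gives a certificate from $D_U$ to $D$. Composing it with $\Pi_U$ gives a certificate from $D$ to itself whose values have rank at most $k$. ∎

## B Proofs in Section 3.1

**Proof of Theorem 2.** (i) Fix $s\in\{\pm1\}^d$ and let $A=e_Js^T$, with $J$ uniform on $[d]$. This map fixes $0$ and sends $\pm e_i$ to $\pm s_ie_J$. Moreover,
$$
\mathbb E[AA^T]=\frac1d\sum_{j=1}^d d\,e_je_j^T=I .
$$
So it is a linear certificate from $C_d$ to itself.

Let $f\in\mathcal F^*(C_d)$ and $h(\tau)=f(\tau e_1)$. By Theorem 1(ii), $x\mapsto h(s\cdot x)$ is optimal for every $s$. If $s'\ne\pm s$, choose $i,j$ with $s_i'=s_i$ and $s_j'=-s_j$. At $x=(s_ie_i+s_je_j)/2$ we have $h(s\cdot x)=h(1)=y_1$ and $h(s'\cdot x)=h(0)=y_0$. Hence the vectors $s$ with $s_1=1$ give $2^{d-1}$ distinct functions.

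(ii) If $\alpha>1$, take $x\mapsto(x_1,\pm x_1/\alpha)$ with a uniform sign. This is a certificate from $Q_\alpha$ to itself, with $\Delta=\operatorname{diag}(0,1-\alpha^{-2})$. Theorem 1(ii) gives $We_2=0$, so $f(0,1)=f(0,0)=y_0$. If $\alpha<1$, the certificate $x\mapsto(\pm\alpha x_2,x_2)$ gives $We_1=0$, so $f(0,1)=f(\alpha,1)=y_1$.

(iii) Suppose some network function $f$ is not monotone along some line. Then there are three points on that line whose middle value is strictly above both outer values, or strictly below both. The cases are symmetric, so assume the first. Choose a level $c$ below the middle value and above the outer ones.

On this line, the component of $\{f>c\}$ containing the middle point is a bounded open segment. Call its endpoints $p\pm v$. Then $f(p\pm v)=c\ne f(p)$. Since the architecture has a bias, $x\mapsto f(p+v\sum_ix_i)$ is a network function. It interpolates $C_d$ with $y_0=f(p)$ and $y_1=c$. By (i), this dataset does not have exactly one optimal function, a contradiction.

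So $f$ is monotone along every line. Assume it is not constant, and let $\inf f<c<\sup f$. The sets $\{f\le c\}$ and $\{f>c\}$ are nonempty, convex and complementary, and the second is open. Separating them shows that $\{f\le c\}$ is a closed half-space. These half-spaces are nested, so they share an outer unit normal $a$. Thus $a\cdot x\le a\cdot x'$ implies $f(x)\le f(x')$, which is the claim. ∎

## C Proofs in Sections 3.2 and 3.3

**Proof of Theorem 3.** The map $t$ has linear part $u^T$, so it is a certificate from $D$ to $D_\rho$. The label-preserving affine maps from $D_\rho$ to $D$ are exactly
$$
\tau\mapsto\frac{x^++x^-}2+\tau\,\frac{x^+-x^-}\rho .
$$
Hence the certificates from $D_\rho$ to $D$ are exactly the short pairings.

We also use the following observation. An interpolator $(zu^T,b,\theta')$ of $D$ is the pullback by $t$ of the unique network $(z,\,b-t(0)z,\,\theta')$. That network interpolates $D_\rho$ at the same cost.

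If (b) holds, then $p^*(D)=p^*(D_\rho)$. Pull a minimizer on $D$ back to $D_\rho$, and then pull it back by $t$. By Theorem 1(ii), the result is a minimizer of the form required in (a).

If (b) fails, some test architecture has $p^*(D_\rho)>p^*(D)$. This architecture has a minimizer on $D$, by (4) applied with $D'=D$. By the observation, no minimizer has $W=zu^T$, so (a) fails.

For a strict pairing, $\Delta\succeq0$ and $u^T\Delta u=0$, so $\Delta u=0$. Also $\Delta$ is positive definite on $u^\perp$. The condition $W\Delta=0$ therefore forces $W=zu^T$. Pullback by $t$ maps $\Theta^*(D_\rho)$ into $\Theta^*(D)$ by Theorem 1(ii), and it is bijective by the observation. ∎

For linearly independent inputs, define the dual optimum
$$
\nu=\arg\min\Big\{\|X^Tc\|\ :\ \sum_{y_i=1}c_i=1,\ \sum_{y_i=-1}c_i=-1\Big\}.
$$

**Lemma C.1.** *We have $X^T\nu=\rho u$. If $0\le y_i\nu_i<\rho^2/\|X\|_{\rm op}^2$ for all $i$, then $D$ has a strict short pairing and $u$ is the max-margin direction.*

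*Proof.* The vector $q=X^T\nu$ is nonzero and, by optimality, orthogonal to all differences within a class. So $q\cdot x$ is constant on each class, and the two constants differ by $\|q\|^2$. Thus $2q/\|q\|^2$ is the slope of an affine interpolator. Every such slope $w'$ satisfies $w'\cdot q=2$. By Cauchy–Schwarz, $w=2q/\|q\|^2$, which means $q=\rho u$.

Now assume the bounds on $y_i\nu_i$. Every affine function with margin at least $1$ has a slope with $w'\cdot q\ge2$, so $w$ is also the max-margin solution. Draw $x^+$ and $x^-$ independently with probabilities $y_i\nu_i$. Their difference has mean $\rho u$. Its covariance $C$ satisfies $Cu=0$ and
$$
C\preceq\sum_i|\nu_i|\,x_ix_i^T\preceq\|\nu\|_\infty\|X\|_{\rm op}^2\,I\prec\rho^2I .
$$
The second moment $\rho^2uu^T+C$ therefore satisfies (1), strictly on $u^\perp$. ∎

**Lemma C.2.** *If $y_j\nu_j<0$ for some $j$, then all conclusions of Theorem 4(ii) hold.*

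*Proof.* Choose $v$ with $Xv=y_je_j$. Then $w\cdot v=2y_j\nu_j/\rho^2<0$. For small $\tau>0$, the function $\phi'(x)=\phi(x)+\tau v\cdot x$ has a slope $w'$ with $\|w'\|<\|w\|$. It fits all labels except the $j$-th, where $y_j\phi'(x_j)>1$. Hence
$$
x\mapsto y_j\big(1-(1-y_j\phi'(x))_+\big)
$$
interpolates $D$. A ReLU network with $L$ weight matrices computes it along a single path, at cost $\sum_l\|W_l\|_F^2=L\|w'\|^{2/L}$.

Any interpolator of $D_\rho$, and any interpolator of $D$ with $W=zu^T$, has Lipschitz constant at least $2/\rho=\|w\|$. For a ReLU network this gives $\prod_l\|W_l\|_F\ge\|w\|$. By the AM–GM inequality its cost is at least $L\|w\|^{2/L}$. So no minimizer has $W=zu^T$. Also $p^*(D)<p^*(D_\rho)$, and Theorem 1 rules out a short pairing.

Finally, take a free bias and the head of Remark A.1 with $Z_\pm=\{z\in\mathbb R^2:z_1=\pm1,\ \pm z_2\ge1\}$. The problem decouples over the two rows. The optimal rows are $w$ and the max-margin slope, which has norm at most $\|w'\|<\|w\|$. A slope parallel to $u$ needs norm at least $\|w\|$ to reach margin $1$. So the two rows are linearly independent. ∎

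We use two standard facts about a $d\times k$ standard Gaussian matrix $Z$ with $k\le d$.

1. For fixed $a\ne0$, the ratio $\|a\|^2/a^T(Z^TZ)^{-1}a$ has law $\chi^2_{d-k+1}$ (Muirhead, 1982, Theorem 3.2.12).
2. With probability at least $1-2e^{-\tau^2/2}$, all singular values of $Z$ lie within $\sqrt k+\tau$ of $\sqrt d$ (Davidson & Szarek, 2001).

**Proof of Theorem 4.** The inputs are almost surely linearly independent. Let $n_{\max}\ge n_{\min}$ be the class sizes. Let $\nu^0_i$ be $y_i$ divided by the size of its class, and put
$$
s=\|\nu^0\|^2=\frac1{n_{\max}}+\frac1{n_{\min}}=\frac{1+\kappa}{n_{\max}} .
$$
Let $H\subset\mathbb R^n$ consist of the vectors that sum to zero on each class. Let the columns of $B\in\mathbb R^{n\times(n-2)}$ be an orthonormal basis of $H$.

*The law of $\nu$.* Since $\nu^0\perp H$, the vector $g=X^T\nu^0/\sqrt s$ and the matrix $Z=X^TB$ are independent and standard Gaussian. Solving the least-squares problem gives
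$$
\nu=\nu^0-\sqrt s\,B\xi,\qquad \xi=(Z^TZ)^{-1}Z^Tg .
$$
The law of $\xi$ is rotation invariant, and given $Z$ it is $\mathcal N(0,(Z^TZ)^{-1})$. By Fact 1, $\|\xi\|^2$ is distributed as a ratio of independent $\chi^2_{n-2}$ and $\chi^2_{d-n+3}$ variables. Consequently
$$
\nu-\nu^0\ \overset{d}{=}\ \sqrt{s/V}\;\Pi_H\zeta,
$$
where $\zeta\sim\mathcal N(0,I_n)$ and $V\sim\chi^2_{d-n+3}$ are independent.

The projection $\Pi_H$ subtracts the two class means, which tend to zero in probability. Both classes have size proportional to $n$. So the largest and smallest entries of $\Pi_H\zeta$ in each class are $\pm(1+o_P(1))\sqrt{2\log n}$. Since $2s\log n=d^*/n_{\max}^2$, the extreme entries of $\nu-\nu^0$ in each class are, in this representation,
$$
\pm(1+o_P(1))\,\frac1{n_{\max}}\sqrt{\frac{d^*}V}. \tag{5}
$$

*Above the threshold.* Here $V/d\to1$ in probability. By (5), there is $\delta=\delta(\varepsilon)>0$ such that $\|\nu-\nu^0\|_\infty\le(1-\delta)/n_{\max}$ with probability tending to one. On this event,
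$$
0<y_i\nu_i\le s-\frac\delta{n_{\max}}=\Big(1-\frac\delta{1+\kappa}\Big)s\qquad\text{for all }i .
$$
On the other hand, $\rho^2=\|X^T\nu\|^2\ge\sigma_{\min}(X)^2\|\nu\|^2\ge\sigma_{\min}(X)^2s$. Since $d/n\to\infty$, Fact 2 gives $\rho^2/\|X\|_{\rm op}^2\ge(1-o_P(1))s$. As $\kappa$ is bounded, Lemma C.1 applies, and Theorem 3 completes (i). The bound on $\rho$ stated after the theorem follows from $\rho\le\sqrt s\,\|g\|$.

*Below the threshold.* Here $V\le(1+o_P(1))d$, and $y_i\nu^0_i=1/n_{\max}$ on the larger class. By (5), that class contains an index with $y_j\nu_j<0$ with probability tending to one. Lemma C.2 gives (ii). ∎

## D Proofs in Section 4

**Proof of Theorem 5.** (i) Pull back a minimizer by $A=e_Js^T$, as in Appendix B. The loss becomes
$$
\ell(f(0),y_0)+d\,\big[\ell(f(e_J),y_1)+\ell(f(-e_J),y_1)\big].
$$
Its mean over $J$ is the original loss, and the mean regularization is unchanged. So $x\mapsto f((s\cdot x)e_j)$ is optimal for all $j$ and $s$. Choose $j$ and $\tau=\pm1$ with $f(\tau e_j)\ne f(0)$. The midpoints from Appendix B, multiplied by $\tau$, distinguish $2^{d-1}$ of these functions.

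The penalties listed at the start of Section 4.2 are handled in the same way. The mean of $\sum_ir(WAe_i,\theta)$ is $\sum_ir(We_i,\theta)$. The mean of $(WA)(WA)^T$ is $WW^T$, so Jensen's inequality covers concave penalties.

(ii) The matrices $A$ constructed below do not change when the inputs are rescaled, so we estimate them with $\sigma=1$. The inputs are linearly independent. Let $N$ be the class size and $V$ the span of all differences within classes.

The projection $I-\Pi_V$ sends class $k$ to a single point $m_k$, and these $K$ points are linearly independent. Let $U\perp V$ be the span of their differences. Let $\phi_k$ be the affine function with slope $a_k\in U$ and $\phi_k(m_l)=1(k=l)$. Then $\phi_k$ is the indicator of class $k$ on the data, and $\sum_km_ka_k^T=\Pi_U$.

Draw $\xi_k$ uniformly from class $k$, independently over $k$, with mean $\bar x_k$ and covariance $\Sigma_k$. Pullback by $T(x)=\sum_k\phi_k(x)\xi_k$ preserves the loss on average. The linear part $A=\sum_k\xi_ka_k^T$ has mean $\Pi_U+M$, where $M=\sum_k\Pi_V\bar x_ka_k^T$. Optimality gives
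$$
\|W\|_F^2\le\mathbb E\|WA\|_F^2=\|W(\Pi_U+M)\|_F^2+\sum_k\|a_k\|^2\operatorname{tr}(W\Sigma_kW^T). \tag{6}
$$

*The covariance term.* The vector $a_k$ lies in the span of the input differences, so it is the shortest slope that fits the class indicator $1_k$. Comparing it with $X^T(XX^T)^{-1}(1_k-\mathbf 1/K)$ gives
$$
\|a_k\|^2\le\frac{N(1-1/K)}{1-\eta}.
$$
Also $\sum_k\Sigma_k\preceq X^TX/N$, and this sum has range in $V$, so $\sum_k\Sigma_k\preceq(1+\eta)\Pi_V/N$. The last term of (6) is therefore at most $\lambda\|W\Pi_V\|_F^2$, where
$$
\lambda=\Big(1-\frac1K\Big)\frac{1+\eta}{1-\eta}\le1-\frac3{5K}.
$$

*The mean term.* For $v\in\mathbb R^d$, put $q=(\Pi_U+M)v=\sum_k(a_k\cdot v)\bar x_k$. Then $q=X^Tc$ with $c$ constant on classes, and $Mv=\Pi_Vq=X^Tc'$ with $c'$ summing to zero on each class. Since $c\perp c'$,
$$
\|Mv\|^2=c^T(XX^T-I)c'\le\frac\eta{1-\eta}\|q\|\,\|Mv\| .
$$
Together with $\|q\|^2\le\|v\|^2+\|Mv\|^2$, this gives $\|M\|_{\rm op}\le\omega:=\eta/\sqrt{1-2\eta}$. Note that $\omega\le1.12\,\eta$ and $\omega^2\le1/(40K)$.

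Write $p=\|W\Pi_U\|_F$ and $r=\|W(I-\Pi_U)\|_F\ge\|W\Pi_V\|_F$. Then (6) yields $p^2+r^2\le(p+\omega r)^2+\lambda r^2$. Hence
$$
r\le\frac{2\omega p}{1-\lambda-\omega^2}\le\frac{80K}{23}\cdot1.12\,\eta\,p\le4K\eta\,p .\qquad∎
$$

For Theorem 6 we need a convexity property of the arc-cosine kernel. The Hessian used in its proof also appears in Safran & Shamir (2018).

**Lemma D.1.** *Let $v\in\mathbb R^{d+1}$ be a unit vector and $k(u,v)=\mathbb E[(u\cdot z)_+(v\cdot z)_+]$ for $z\sim\mathcal N(0,I)$. Both functions $u\mapsto\|u\|/\pi\pm k(u,v)$ are convex.*

*Proof.* Let $\omega$ be the angle between $u$ and $v$. Then $k(u,v)=\|u\|q(\omega)$, with $2\pi q(\omega)=\sin\omega+(\pi-\omega)\cos\omega$ (Cho & Saul, 2009). Off the line $\mathbb Rv$, the Hessian in $u$ annihilates $u$, and its eigenvalues on $u^\perp$ are among
$$
\frac{q+q''}{\|u\|}=\frac{\sin\omega}{\pi\|u\|},\qquad \frac{q+q'\cot\omega}{\|u\|}=\frac{\sin\omega}{2\pi\|u\|}.
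$$
So it lies between $0$ and the Hessian of $\|u\|/\pi$. The function $k(\cdot,v)$ is $C^1$ away from the origin, and a line missing the origin meets $\mathbb Rv$ at most once. Both functions are therefore convex along such lines, and along all lines by continuity. ∎

**Proof of Theorem 6.** (i) Write $\tilde x_i=(x_i,1)$. For a signed measure $\mu$ on the unit sphere of $\mathbb R^{d+1}$, put
$$
F_\mu(z)=\int(u\cdot z)_+\,d\mu(u),\qquad \mathcal E(\mu)=\|\mu\|_{\rm TV}^2+\varepsilon\,\mathbb EF_\mu(z)^2 .
$$
Every finite network gives a measure with $\mathcal E\le\mathcal R_\varepsilon^2$. Every measure with $m$ atoms gives a network with $m$ neurons for which equality holds.

*Existence and uniqueness.* The functions $u\mapsto(u\cdot\tilde x_i)_+$ have kinks on distinct hyperplanes, so they are linearly independent. Thus every label vector can be fitted by a measure. By weak-$*$ compactness, $\mathcal E$ has a minimizer $\mu$ among the interpolating measures. The first term of $\mathcal E$ is convex and the second is strictly convex in $F_\mu$, so all minimizers have the same $F_\mu$. To transfer this to finite networks, it suffices to show that $\mu$ has at most $2P$ atoms.

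*Finite width.* Assume $M=\|\mu\|_{\rm TV}>0$. The optimal value is a finite convex function of $y\in\mathbb R^n$. Let $2\lambda$ be a subgradient, and put $\psi(u)=\sum_i\lambda_i(u\cdot\tilde x_i)_+$. Then $\mu$ minimizes $\mathcal E(\mu')-2\int\psi\,d\mu'$ over all $\mu'$. Define
$$
G_\pm(u)=M\|u\|\pm\varepsilon\int k(u,v)\,d\mu(v)\mp\psi(u).
$$
Perturbing $\mu$ by $\pm\tau\delta_u$ raises its total variation by at most $\tau$. Letting $\tau\downarrow0$ gives $G_\pm\ge0$ on the sphere, and hence everywhere. Rescaling $\mu$ gives $\int G_+\,d\mu_++\int G_-\,d\mu_-=0$, where $\mu=\mu_+-\mu_-$ is the Jordan decomposition. So $\mu_\pm$ is supported on the zeros of $G_\pm$.

The $P$ closed convex cones of the activation patterns cover $\mathbb R^{d+1}$, and $\psi$ is linear on each. By Lemma D.1, on each cone $G_\pm$ equals $(1-\varepsilon/\pi)M\|u\|$ plus a sublinear function. Two distinct unit zeros $u,u'$ in one cone would give
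$$
G_\pm(u+u')\le(1-\varepsilon/\pi)\,M\,(\|u+u'\|-2)<0,
$$
which is impossible. So each of $\mu_+$ and $\mu_-$ has at most $P$ atoms.

*Continuity.* Let datasets of size $n$ converge to a given dataset. Fix $n$ neurons whose evaluation matrix at the limit is invertible. Adjusting their coefficients by $o(1)$ makes the limiting minimizer interpolate the nearby datasets. So the limit superior of the optimal values is at most the optimal value at the limit.

The nearby minimizers are therefore bounded in total variation, and their functions are uniformly Lipschitz. Each weak-$*$ limit point is feasible and optimal for the limiting dataset. By uniqueness, the optimal functions converge locally uniformly.

(ii) The function $|\sum_ix_i|$ interpolates $C_d$ with $\mathcal R_0=2\sqrt d$. So an optimal network has $\mathcal R_0\le2\gamma\sqrt d$. Merge its neurons by hyperplane, using $(-\tau)_+=\tau_+-\tau$, and write its function as
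$$
f(x)=\text{affine}+\sum_Hc_H\,(u_H\cdot x+b_H)_+ .
$$
Here the hyperplanes $H$ are distinct, $\|u_H\|=1$, $c_H\ne0$, and $\sum_H|c_H|\le2\gamma\sqrt d$. Since $0\le(b+\tau)_++(b-\tau)_+-2b_+\le|\tau|$,
$$
2d=\sum_{i=1}^d\big[f(e_i)+f(-e_i)-2f(0)\big]\le\sum_H|c_H|\,\|u_H\|_1 .
$$
Some $u_H$ therefore has $\|u_H\|_1\ge\sqrt d/\gamma$. By Cauchy–Schwarz it has $r\ge d/\gamma^2$ nonzero coordinates.

The dataset and the regularizer are invariant under sign changes, so the unique optimal function $f$ is invariant too. The closure of its set of nondifferentiability is the union of the hyperplanes $H$. This union must contain all sign changes of the hyperplane just found, and at least $2^{r-1}$ of those are distinct. Each requires its own neuron in any two-layer ReLU representation of $f$. ∎
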